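\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Formation Enclosing and Tracking\\ Under a Corrected Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Zhang, Zhang and Hu state that a saturated consensus controller, fed by relative state estimates, lets a team of unmanned aerial vehicles (UAVs) enclose and asymptotically track a constant-velocity target whenever $k_pT<k_v<4/(\lambda_nTU)$. This paper shows by explicit periodic orbits that the statement is false as printed. It then gives a short proof under the corrected condition $\frac32k_pT<k_v<\frac12k_pT+2/(\lambda_nT)$. As in the original analysis, the graph is undirected, noise is absent, and the reference pattern becomes balanced and keeps rotating. One energy inequality gives convergence from every initial state and for every saturation level $U$, provided that the estimation errors vanish. The errors of the original estimators are shown to vanish in closed loop when the filters are tuned identically, are initialized consistently, receive all measurements and use a small consensus gain. Neither end of the corrected interval can be moved outward if all formation errors are to converge. On bounded sets of initial states, sufficiently small target accelerations and estimation errors give an ultimate bound that is linear in both.
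\end{abstract}

\section{INTRODUCTION}

A team of UAVs can keep a moving target in view by circling it \cite{survey}. Without external positioning, estimation and control then depend on each other. The controller needs relative positions, and these can be identified only if the controlled motion is rich enough \cite{nguyen}.

The framework of Liu, Zhang, Zhang and Hu \cite{source} joins a recursive least squares estimator (RLSE) \cite{nguyen}, a distributed Kalman filter (DKF) \cite{olfati}, a rotating reference pattern and a saturated controller. Its main result \cite[Theorem~2]{source} asserts that, without noise, a constant-velocity target is tracked asymptotically if
\begin{equation}\label{eq:old}
k_pT<k_v<\frac{4}{\lambda_nTU}.
\end{equation}
Here $k_p,k_v>0$ are the gains, $T$ is the sampling interval, $U$ is the saturation level ($U_{trac}$ in \cite{source}), and $\lambda_n$ is the largest Laplacian eigenvalue.

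That statement cannot be proved at its printed strength, because both bounds in \eqref{eq:old} admit counterexamples. The argument in \cite{source} treats saturation factors that vary with the UAV and with time as one constant, bounds them by $U$ instead of $1$, and uses a spectral radius as a matrix norm. This paper proves the conclusion under
\begin{equation}\label{eq:gain}
\frac32k_pT<k_v<\frac12k_pT+\frac{2}{\lambda_nT}.
\end{equation}

The closest valid arguments come from the study of saturated discrete-time double integrators. A single agent is treated in \cite{single}. For leaderless networks with exact states and scalar saturation, Yang, Meng, Dimarogonas and Johansson prove global consensus for a subset of the locally stabilizing gains \cite{global}, and construct periodic orbits below the ratio $3/2$ \cite{periodic}. The counterexamples below adapt their construction. Z.~Liu, Saberi and Stoorvogel \cite{lss} allow an exponentially decaying observer error, using a second Lyapunov function, a Schur complement and LaSalle's principle.

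The energy used here is of the type in \cite{global,lss}. It is the function $V_1$ of \cite{lss}, weighted by the graph and with one coefficient halved. The accompanying projection inequality is the vector form of \cite[Lemma~1]{lss}, in the tradition of \cite{zf}. Halving the coefficient makes the dissipation a sum of two squares, whose weights are positive exactly under \eqref{eq:gain}. No characteristic polynomial, Routh test, Schur complement or invariance principle is then needed.

Moreover, only the increments of the estimation error enter the energy balance. Excitation of the actual motion therefore follows from tracking. It need not be established first, as in \cite[Theorem~1]{source}, or secured by keeping the feedback small, as in the later design \cite{usv}. The contributions are the following.
\begin{enumerate}
\item Under \eqref{eq:gain} and the graph and pattern premises of \cite{source}, vanishing estimation errors imply global tracking of a constant-velocity target. This is the implication argued in \cite{source}. Its whole proof is Lemma~\ref{lem:energy} and the first part of the proof of Theorem~\ref{thm:main}.
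\item The noise-free estimation errors are proved to vanish for uniformly tuned, consistently initialized filters with all measurements available and a small consensus gain. For the DKF, \cite{source} asserts convergence without proof.
\item Condition \eqref{eq:gain} is shown to be sharp for the full formation error, apart from its lower endpoint. A semiglobal bound is also given for small target accelerations and estimation errors.
\end{enumerate}

Sections~\ref{sec:pre}--\ref{sec:control} recall the model, estimators, pattern and controller. Section~\ref{sec:analysis} contains the proofs, Section~\ref{sec:examples} the counterexamples, and Section~\ref{sec:conclusion} the conclusion.

\section{PRELIMINARIES}\label{sec:pre}

\emph{Notations:} The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $\|x\|_M^2=\ip{x}{Mx}$ for symmetric $M$. The map $\pi_U$ is the projection of $\mathbb R^2$ onto the closed disc of radius $U$ about the origin. A matrix is Schur if its spectral radius is below $1$. A hat marks an estimate, and a tilde marks the estimate minus the true value.

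\subsection{Graph Theory}

The UAVs are numbered $1,\dots,n$ and the target is $0$. UAV $i$ has the set $\mathcal N_i$ of neighboring UAVs, edge weights $a_{ij}$ and target weight $a_{i0}$.

\begin{assumption}[as in \cite{source}]\label{as:graph}
The UAV graph is undirected, connected and circulant, with equal edge weights, and every $a_{i0}$ is positive.
\end{assumption}

Let $\mathcal L_f$ be the symmetric matrix with
\[
x^\top\mathcal L_fx=\frac12\sum_{i,j=1}^na_{ij}(x_i-x_j)^2+\sum_{i=1}^na_{i0}x_i^2 .
\]
This form is positive definite. Denote the largest eigenvalue by $\lambda_n$ and put $L=\mathcal L_f\otimes I_2$. The controller analysis uses only $L\succ0$.

\subsection{System Dynamics and Measurements}

Without noise, the planar motion obeys
\begin{equation}\label{eq:dyn}
p_{i,k+1}=p_{i,k}+Tv_{i,k},\qquad v_{i,k+1}=v_{i,k}+Tu_{i,k},\qquad i=0,\dots,n.
\end{equation}
Write $p_{ij}=p_i-p_j$ and $v_{ij}=v_i-v_j$. UAV $i$ measures $p_{i0,k}$, its own displacement, and the ranges $\|p_{ij,k}\|$ to its neighbors. By communication it obtains $\delta_{ij,k}=p_{ij,k}-p_{ij,k-1}=Tv_{ij,k-1}$.

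\section{STATE ESTIMATION}\label{sec:est}

This section records the estimators of \cite{source}. Part (a) of Theorem~\ref{thm:main} does not depend on them.

\subsection{Relative Localization Between UAVs}

The scalar $\delta_{ij,k}^\top p_{ij,k-1}=\frac12(\|p_{ij,k}\|^2-\|p_{ij,k-1}\|^2-\|\delta_{ij,k}\|^2)$ is known from the measurements. With the indices $ij$ omitted, $\Gamma_0\succ0$ and $0<\beta<1$, the RLSE in information form is
\begin{equation}\label{eq:rlse}
\Gamma_k^{-1}=\beta\Gamma_{k-1}^{-1}+\delta_k\delta_k^\top,\qquad
\hat p_k=\hat p_{k-1}+\delta_k+\Gamma_k\delta_k\delta_k^\top(p_{k-1}-\hat p_{k-1}).
\end{equation}

\subsection{Cooperative Target Motion Estimation}

UAV $i$ estimates $\chi^i=(p_{i0},v_0,v_i)$. If $u_0\equiv0$, then $\chi^i_k=A\chi^i_{k-1}+Bu_{i,k-1}$ with output $H\chi^i_k$, where
\[
A=\begin{bmatrix}I&-TI&TI\\0&I&0\\0&0&I\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\TI\end{bmatrix},\qquad
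H=\begin{bmatrix}I&0&0\\0&0&TI\end{bmatrix}.
\]
This is the measurement model of \cite{source}. Under \eqref{eq:dyn}, its second output $Tv_{i,k}$ must be read as the last displacement plus the known term $T^2u_{i,k-1}$.

\begin{assumption}\label{as:filter}
All measurements are available at every step. All UAVs use the same positive definite filter matrices $Q,R,P_0$. On each edge, $\hat p_{ji,0}=-\hat p_{ij,0}$ and $\Gamma_{ji,0}=\Gamma_{ij,0}$.
\end{assumption}

A circulant graph is regular, so $J=(|\mathcal N_i|+1)H^\top R^{-1}H$ does not depend on $i$. The DKF with consensus gain $\epsilon>0$ is
\begin{equation}\label{eq:dkf}
\begin{aligned}
\bar\chi^i_k&=A\hat\chi^i_{k-1}+Bu_{i,k-1},\qquad
P_k^-=AP_{k-1}A^\top+BQB^\top,\qquad P_k^{-1}=(P_k^-)^{-1}+J,\\
\hat\chi^i_k&=\bar\chi^i_k+\epsilon\sum_{j\in\mathcal N_i}(\bar\chi^{ij}_k-\bar\chi^i_k)
+P_kH^\top R^{-1}\sum_{j\in\mathcal N_i\cup\{i\}}(\zeta^{ij}_k-H\bar\chi^i_k).
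\end{aligned}
\end{equation}
Here $\bar\chi^i=(\bar p_{i0},\bar v_0^i,\bar v_i)$. The data aligned from UAV $j$ are $\bar\chi^{ij}=(\bar p_{j0}+\hat p_{ij},\bar v_0^j,\bar v_i)$ and $\zeta^{ij}=(p_{j0}+\hat p_{ij},Tv_i)$, with $\hat p_{ii}=0$. The relative velocity estimates are $\hat v_{ij}=\hat v_i-\hat v_j$ and $\hat v_{i0}=\hat v_i-\hat v_0^i$.

\section{CIRCULAR FORMATION PATTERN}

The desired offset of UAV $i$ from the target is $p^*_{i,k}=\rho(\cos\theta_{i,k},\sin\theta_{i,k})$, and $v^*_{i,k}=(p^*_{i,k+1}-p^*_{i,k})/T$. Put $p_0^*=v_0^*=0$, $p^*_{ij}=p^*_i-p^*_j$ and $v^*_{ij}=v^*_i-v^*_j$.

The phases come from oscillators that run independently of the vehicles. The analysis in \cite{source} takes as given that the phases become evenly spaced and that each $v^*_{ij}$ is persistently exciting \cite[(11)]{source}. Only two consequences of these premises are used here.

\begin{assumption}\label{as:pattern}
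The pattern satisfies $\sum_{i=1}^np^*_{i,k}\to0$. For each edge $(i,j)$ between UAVs and each $h\ne0$, the sequence $h^\top v^*_{ij,k}$ does not tend to $0$.
\end{assumption}

\section{TARGET ENCLOSING AND TRACKING CONTROL}\label{sec:control}

The controller is
\begin{equation}\label{eq:control}
\begin{aligned}
u^{trac}_{i,k}&=-\sum_{j\in\mathcal N_i\cup\{0\}}a_{ij}\big[k_p(\hat p_{ij,k}-p^*_{ij,k})+k_v(\hat v_{ij,k}-v^*_{ij,k})\big],\\
u_{i,k}&=\pi_U(u^{trac}_{i,k})+(v^*_{i,k+1}-v^*_{i,k})/T .
\end{aligned}
\end{equation}

\begin{remark}
In \cite{source} this input carries the label $k+1$, but the error equation analyzed there \cite[(16)]{source} applies it in the step from $k$ to $k+1$. All results below, including the counterexamples, use the timing of that equation.
\end{remark}

The formation error $e_k$ stacks all $p_{i0,k}-p^*_{i,k}$ and $v_{i0,k}-v^*_{i,k}$. The tracking error is $e_{t,k}=\frac1n\sum_i(p_{i0,k},v_{i0,k})$. By Assumption~\ref{as:pattern}, it differs from the average formation error by a term tending to $0$. Hence $e_k\to0$ implies $e_{t,k}\to0$.

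Set $a=k_pT^2$, $b=k_vT$ and $r=T^2U$. Let $\sigma$ apply $\pi_r$ to each planar block of $\mathbb R^{2n}$, so that $\sigma$ is the projection onto a product $\mathcal B$ of discs. Define stacked vectors by
\[
x_i=p_{i0}-p_i^*,\quad q_i=T(v_{i0}-v_i^*),\quad y_i=-T^2u_i^{trac},\quad d_i=T^2u_0,\quad
w_i=T^2\!\!\sum_{j\in\mathcal N_i\cup\{0\}}\!\!a_{ij}(k_p\tilde p_{ij}+k_v\tilde v_{ij}).
\]
Then \eqref{eq:dyn} and \eqref{eq:control} become
\begin{equation}\label{eq:error}
x_{k+1}=x_k+q_k,\qquad q_{k+1}=q_k-s_k-d_k,\qquad s_k=\sigma(y_k),\qquad y_k=L(ax_k+bq_k)+w_k .
\end{equation}
With $z_k=q_k-s_k$ and $g_k=w_{k+1}-w_k-bLd_k$, this gives
\begin{equation}\label{eq:yz}
y_{k+1}=y_k+aLz_k-(b-a)Ls_k+g_k,\qquad z_{k+1}=z_k-s_{k+1}-d_k .
\end{equation}

\section{THEORETICAL ANALYSIS}\label{sec:analysis}

The energy inequality comes first. The estimators, the constant-velocity target and the accelerating target follow in turn.

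Put $M=I-\frac a2L$ and $N=I-(b-a)L$. Condition \eqref{eq:gain} says precisely that
\[
M-N=(b-\tfrac32a)L\succ0,\qquad M+N=2I-(b-\tfrac12a)L\succ0 .
\]
Adding the two shows that $M\succ0$. For $s=\sigma(y)$ define
\[
V(y,z)=2\ip{s}{y-s}+\|s\|_M^2+a\|z\|_L^2 .
\]
Since $\sigma$ projects onto a convex set,
\begin{equation}\label{eq:proj}
\ip{s'}{y-s}\le\ip{s}{y-s}\qquad\text{for all }s'\in\mathcal B .
\end{equation}
Taking $s'=0$ shows that the first term of $V$ is nonnegative, like the other two.

\begin{lemma}\label{lem:energy}
Let $L\succ0$ and let \eqref{eq:gain} hold. There are $c\in(0,1)$ and $C>0$ with the following property. For any $y,z,g$, put $s=\sigma(y)$, $y'=y+aLz-(b-a)Ls+g$, $s'=\sigma(y')$ and $z'=z-s'$. Then $V=V(y,z)$ and $V'=V(y',z')$ satisfy
\begin{equation}\label{eq:key}
V'\le V-c\min\{V,1\}+C\|g\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $y'=(y-s)+aLz+Ns+g$. By \eqref{eq:proj} and by expanding a square,
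\begin{align*}
2\ip{s'}{y'-s'}&\le2\ip{s}{y-s}+2a\ip{s'}{Lz}+2\ip{s'}{Ns+g}-2\|s'\|^2,\\
a\|z'\|_L^2&=a\|z\|_L^2-2a\ip{s'}{Lz}+a\|s'\|_L^2 .
\end{align*}
The terms $\ip{s'}{Lz}$ cancel on addition, which leaves
\begin{align}
V'-V&\le-\|s\|_M^2-\|s'\|_M^2+2\ip{s'}{Ns}+2\ip{s'}{g}\notag\\
&=-\tfrac12\|s'+s\|_{M-N}^2-\tfrac12\|s'-s\|_{M+N}^2+2\ip{s'}{g}.\label{eq:squares}
\end{align}
Choose $\kappa>0$ with $M\pm N\succeq2\kappa I$, and let $D=\|s\|^2+\|s'\|^2$. Since $2\ip{s'}{g}\le\kappa D+\|g\|^2/\kappa$,
\[
V'-V\le-\kappa D+\|g\|^2/\kappa .
\]
If $D\ge r^2$, this gives \eqref{eq:key} for $c\le\kappa r^2$ and $C\ge1/\kappa$. If $D<r^2$, no block is saturated, so $y=s$, $y'=s'$ and $aLz=s'-Ns-g$. Then $V\le C_1(D+\|g\|^2)$ for a constant $C_1$, which gives \eqref{eq:key} for $c\le\kappa/C_1$ and $C=\kappa+1/\kappa$.
\end{proof}

\subsection{Convergence Analysis of the Estimators}

The next two lemmas serve only part (b) of Theorem~\ref{thm:main}. Neither assumes excitation. The first rests on a standard least squares identity (cf.\ \cite{gs}).

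\begin{lemma}\label{lem:rlse}
Along any noise-free motion, the error $\tilde p_{ij,k}$ of \eqref{eq:rlse} has a limit $h_{ij}$, and $h_{ij}^\top\delta_{ij,k}\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:rlse}, $\tilde p_k=(I-\Gamma_k\delta_k\delta_k^\top)\tilde p_{k-1}=\beta\Gamma_k\Gamma_{k-1}^{-1}\tilde p_{k-1}$. Hence
\begin{equation}\label{eq:S}
S_k\tilde p_k=S_0\tilde p_0,\qquad\text{where } S_k=\beta^{-k}\Gamma_k^{-1}=S_0+\sum_{l=1}^k\beta^{-l}\delta_l\delta_l^\top .
\end{equation}
The positive definite matrices $S_k^{-1}$ decrease, so they converge, and $\tilde p_k$ has a limit $h$. For $l\le k$, one has $\tilde p_k^\top S_l\tilde p_k\le\tilde p_k^\top S_k\tilde p_k=\tilde p_k^\top S_0\tilde p_0$. Letting $k\to\infty$ bounds $h^\top S_lh$ uniformly in $l$. Thus $\sum_l(h^\top\delta_l)^2<\infty$.
\end{proof}

The second lemma uses two textbook facts about the covariance recursion of a single Kalman filter with $Q,R\succ0$ \cite[Ch.~4]{am}. If $(A,H)$ is observable, the covariances are bounded. If $(A,B)$ is also controllable, the recursion has a fixed point $P\succeq0$ for which $(I-PJ)A$ is Schur. Here $v_0$ is uncontrollable. Such recursions are studied in \cite{dgg}, and the case needed is proved directly.

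\begin{lemma}\label{lem:dkf}
Let Assumptions~\ref{as:graph} and \ref{as:filter} hold, with $u_0\equiv0$ and no noise. There is $\epsilon_0>0$, depending only on the graph and on $T,Q,R$, such that for $0<\epsilon<\epsilon_0$ the errors $\xi^i_k=\hat\chi^i_k-\chi^i_k$ converge. Their limits are zero if all $h_{ij}$ are zero.
\end{lemma}

\begin{proof}
Let $F_k=(I-P_kJ)A=(I+P_k^-J)^{-1}A$ and $\Pi=\operatorname{diag}(I,I,0)$. Let $K_k$ be the first block column of $\epsilon I+P_kH^\top R^{-1}H$. Subtracting the true state from \eqref{eq:dkf} gives
\begin{equation}\label{eq:xi}
\xi^i_k=F_k\xi^i_{k-1}-\epsilon\Pi A\sum_{j\in\mathcal N_i}(\xi^i_{k-1}-\xi^j_{k-1})+K_k\sum_{j\in\mathcal N_i}\tilde p_{ij,k}.
\end{equation}

\emph{1) The product $F_k\cdots F_1$ tends to $0$.} The kernels of $H$ and $HA$ meet only in $0$, so $(A,H)$ is observable and $P_k^-$ is bounded. Let $\xi_k=F_k\xi_{k-1}$, that is, $A\xi_{k-1}=(I+P_k^-J)\xi_k$. Since $P_k^-\succeq AP_{k-1}A^\top$,
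\[
\|\xi_{k-1}\|^2_{P_{k-1}^{-1}}\ge\|(I+P_k^-J)\xi_k\|^2_{(P_k^-)^{-1}}\ge\|\xi_k\|^2_{P_k^{-1}}+\|\xi_k\|_J^2 .
\]
Summation gives $H\xi_k\to0$. Then $HA\xi_{k-1}=H(I+P_k^-J)\xi_k\to0$ as well, so $\xi_k\to0$.

\emph{2) The covariance converges.} Deleting the $v_0$ coordinates leaves a controllable and observable double integrator. Pad its stabilizing fixed point with zeros. The result $P_\infty$ is a fixed point of the full recursion, written as $P=(I+P^-J)^{-1}P^-=P^-(I+JP^-)^{-1}$. With $v_0$ ordered last,
\[
F_\infty=(I-P_\infty J)A=\begin{bmatrix}F_\circ&*\\0&I\end{bmatrix},\qquad F_\circ\text{ Schur},
\]
so the powers of $F_\infty$ are bounded. Using the first form of the recursion for $P_k$ and the second for $P_\infty$ gives $P_k-P_\infty=F_k(P_{k-1}-P_\infty)F_\infty^\top$. By step 1, $P_k\to P_\infty$.

\emph{3) Each graph mode converges.} In an orthonormal eigenbasis of the unweighted Laplacian of the UAV graph, \eqref{eq:xi} splits into recursions $\xi_k=(F_k-\epsilon\mu\Pi A)\xi_{k-1}+K_kf_k$. Here $\mu$ is an eigenvalue and $f_k$ is a fixed linear combination of the $\tilde p_{ij,k}$, which converges by Lemma~\ref{lem:rlse}.

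The only mode with $\mu=0$ is the average. Its input vanishes, because $\tilde p_{ji,k}=-\tilde p_{ij,k}$ by \eqref{eq:S} and Assumption~\ref{as:filter}. It therefore tends to $0$ by step 1.

For $\mu>0$, the coefficient matrix tends to a block triangular matrix $E$ with diagonal blocks $F_\circ+O(\epsilon)$ and $(1-\epsilon\mu)I$. For small $\epsilon>0$ this limit is Schur, so the recursion is eventually a uniform contraction in a suitable norm. Its solution tends to $(I-E)^{-1}\lim K_kf_k$, which is zero if all $h_{ij}$ are zero.
\end{proof}

\subsection{Target Tracking Analysis at a Constant Velocity}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph} and \ref{as:pattern} and condition \eqref{eq:gain} hold, with $u_0\equiv0$ and no noise. Suppose that either
\begin{enumerate}
\item[(a)] the errors of the estimates used in \eqref{eq:control} tend to $0$, at any rate; or
\item[(b)] the estimates come from \eqref{eq:rlse} and \eqref{eq:dkf}, Assumption~\ref{as:filter} holds, and $0<\epsilon<\epsilon_0$.
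\end{enumerate}
Then, for every $U>0$ and every initial state, the controller \eqref{eq:control} gives $e_k\to0$ and $e_{t,k}\to0$. In case (b), all estimation errors also tend to $0$.
\end{theorem}

\begin{proof}
Here $d_k=0$. Suppose for now only that $w_k$ converges, so that $g_k\to0$. By \eqref{eq:yz}, Lemma~\ref{lem:energy} applies to $V_k=V(y_k,z_k)$. Fix $\tau\in(0,1)$. For large $k$,
\[
V_{k+1}\le V_k-c\min\{V_k,1\}+c\tau/2 .
\]
Thus $V_k$ falls by at least $c\tau/2$ per step while it exceeds $\tau$, and it never leaves $[0,\tau]$ afterwards. Hence $V_k\to0$, and so $s_k\to0$ and $z_k\to0$. Eventually nothing saturates and $y_k=s_k$. Therefore
\begin{equation}\label{eq:limit}
q_k=z_k+s_k\to0,\qquad aLx_k+w_k=y_k-bLq_k\to0 .
\end{equation}
In case (a), $w_k\to0$, so \eqref{eq:limit} gives $e_k\to0$ and hence $e_{t,k}\to0$.

In case (b), $w_k$ converges by Lemmas~\ref{lem:rlse} and \ref{lem:dkf}, so \eqref{eq:limit} holds. Then $\delta_{ij,k+1}-Tv^*_{ij,k}=q_{i,k}-q_{j,k}\to0$, and Lemma~\ref{lem:rlse} gives $h_{ij}^\top v^*_{ij,k}\to0$. Assumption~\ref{as:pattern} forces $h_{ij}=0$. By Lemma~\ref{lem:dkf} all estimation errors vanish, and case (a) applies.
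\end{proof}

\subsection{Target Tracking Analysis at a Varying Velocity}

The same inequality gives a replacement for \cite[Theorem~3]{source}. As in that statement, a bound on the estimation error is a hypothesis.

\begin{theorem}\label{thm:vary}
Let Assumption~\ref{as:graph} and condition \eqref{eq:gain} hold. There is $\gamma>0$, and for each $\varrho>0$ there is $\tau_0>0$, with the following property. If $\|e_0\|\le\varrho$, if $\|w_k\|\le\eta$ and $\|u_{0,k}\|\le U_0$ for all $k$, and if $\eta+U_0\le\tau_0$, then the solution of \eqref{eq:error} satisfies
\[
\limsup_{k\to\infty}\|e_k\|\le\gamma(\eta+U_0).
\]
\end{theorem}

\begin{proof}
Put $\tau=\eta+U_0$ and $W_k=V(y_k,z_k)^{1/2}$. Both $\|g_k\|$ and $\|d_k\|$ are at most a constant times $\tau$. Subtracting $d_k$ from $z$ changes $V^{1/2}$ by at most $\sqrt a\|d_k\|_L$. So \eqref{eq:yz} and \eqref{eq:key} give a constant $C_2$ such that, for every $\Lambda\ge1$,
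\begin{equation}\label{eq:W}
W_k\le\Lambda\quad\Longrightarrow\quad W_{k+1}\le\vartheta_\Lambda W_k+C_2\tau,\qquad\vartheta_\Lambda=\sqrt{1-c/\Lambda^2}.
\end{equation}
Choose $\Lambda\ge1$ bounding $W_0$ whenever $\|e_0\|\le\varrho$ and $\eta\le1$. Choose $\tau_0\le1$ with $C_2\tau_0<1-\vartheta_\Lambda$. Then $W_k\le\Lambda$ for all $k$, and $\limsup W_k<1$. Applying \eqref{eq:W} again with $\Lambda=1$ gives $\limsup W_k\le C_2\tau/(1-\vartheta_1)$.

Finally, $\ip{s}{y-s}=r\sum_i\|y_i-s_i\|$. Once $W_k\le1$, the norms of $s_k$, $z_k$ and $y_k$ are therefore at most a constant times $W_k$. The equalities in \eqref{eq:limit} then bound $\|e_k\|$ by a constant times $W_k+\eta$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:vary} is semiglobal, whereas \cite{source} claims a global bound. The examples below have $w\equiv0$ and $u_0\equiv0$, so they exclude any global bound proportional to $\eta+TU_0$ under \eqref{eq:old}. In continuous time, the saturated double integrator fails to be input-to-state stable even for small disturbances \cite{shi}.
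\end{remark}

\section{COUNTEREXAMPLES AND SHARPNESS}\label{sec:examples}

In this section $u_0\equiv0$ and the estimators start at the true values. By \eqref{eq:S} and \eqref{eq:xi} they stay exact, so $w\equiv0$.

\subsection{Periodic Orbits}

\begin{proposition}\label{prop:sharp}
Let Assumption~\ref{as:graph} hold and let $k_v>k_pT$. If $k_v<\frac32k_pT$, or if $k_v\ge\frac12k_pT+2/(\lambda_nT)$, then \eqref{eq:error} has a nonzero periodic solution for every $U>0$.
\end{proposition}

\begin{proof}
Following the idea of \cite{periodic}, keep every input saturated. Fix a unit vector $h\in\mathbb R^2$ and an integer $m\ge1$, and give all UAVs the same errors
\begin{equation}\label{eq:orbit}
x_{i,k}=r\Big(\frac{k(m+1-k)}2-\frac m4\Big)h,\qquad q_{i,k}=r\Big(\frac m2-k\Big)h,\qquad0\le k\le m .
\end{equation}
These satisfy the two recursions in \eqref{eq:error} with $s_{i,k}=rh$, and $(x_m,q_m)=-(x_0,q_0)$. Also $y_{i,k}=a_{i0}\phi(k)rh$, where $\phi$ is a concave quadratic with $4\phi(0)=m(2b-a)$ and $4\phi(m-1)=m(3a-2b)+4(b-a)$. Hence $\pi_r(y_{i,k})=rh$ for $0\le k<m$ whenever
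\begin{equation}\label{eq:test}
a_{i0}\min\{m(2b-a),\;m(3a-2b)+4(b-a)\}\ge4\qquad\text{for all }i .
\end{equation}
Since $\sigma$ is odd, \eqref{eq:orbit} then extends to a solution of period $2m$. If $a<b<\frac32a$, condition \eqref{eq:test} holds for large $m$.

In the second case, put $\ell=(2b-a)/4$, so that $\ell\lambda_n\ge1$. The form $\ip{s}{(\ell L-I)s}$ is nonnegative along a top eigenvector of $L$, so it attains its maximum over $\mathcal B$ at some $s\ne0$. Optimality gives $\ip{\ell Ls-s}{s'-s}\le0$ for all $s'\in\mathcal B$, which means $s=\sigma(\ell Ls)$. Then $(x_k,q_k)=(-1)^k(-s/4,s/2)$ solves \eqref{eq:error}.
\end{proof}

\begin{remark}
The orbit \eqref{eq:orbit} moves all UAVs together, so it prevents $e_{t,k}\to0$. The second construction is claimed only to prevent $e_k\to0$. The endpoint $k_v=\frac32k_pT$ of \eqref{eq:gain} is not treated here.
\end{remark}

\subsection{Numerical Instances}

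Take the four-cycle simulated in \cite{source}, with $T=0.1$ and all weights, including $a_{i0}$, equal to $1/3$. Then $\lambda_n=5/3$.

1) \emph{Failure of the Lower Bound:} Let $U=0.7$, $k_p=100$ and $k_v=11$. Condition \eqref{eq:old} reads $10<11<240/7$. Here $a=1$ and $b=1.1$, and \eqref{eq:test} holds for $m=15$, since $\min\{18,12.4\}\ge12$. The average velocity error returns to magnitude $0.525$ every $15$ steps.

2) \emph{Failure of the Upper Bound:} Let $U=0.3$, $k_p=0.9$ and $k_v=70$. Condition \eqref{eq:old} reads $0.09<70<80$. Here $2b-a=13.991\ge12$, so \eqref{eq:test} holds for $m=1$. Again $e_{t,k}\not\to0$.

3) \emph{The Simulated Gains:} The values $k_p=0.9$ and $k_v=0.5$ used in \cite{source} satisfy \eqref{eq:gain}, which reads $0.135<0.5<12.045$.

\section{CONCLUSION}\label{sec:conclusion}

The constant-velocity theorem of \cite{source} fails under its printed gain condition. Under \eqref{eq:gain} and the original graph and pattern premises, its conclusion follows from one energy inequality whenever the estimation errors vanish. That inequality also closes the loop with the noise-free RLSE and DKF, under Assumption~\ref{as:filter} and a small consensus gain. Measurement loss, stochastic noise, an additional step of input delay and the convergence of the phase oscillators lie outside this analysis.

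\end{document}
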